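\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Uniqueness of the vectorial dual-bent functions underlying some asymptotically optimal codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several recent families of asymptotically optimal codebooks take as input a vectorial dual-bent function from $\F_p^{2m}$ to $\F_{p^m}$ whose components are weakly regular but not regular, and whose duals are indexed by a power map. In this paper, we determine all such functions: up to a linear change of variable, the only one is the norm $z^{p^m+1}$ on $\F_{p^{2m}}$. Hence each of these families contains a single codebook for each $p^m$. The proof attaches an oval of a projective plane to the function and then recovers an $\F_{p^m}$-structure on its domain. The binary analogue also holds, although ovals need not be conics in that case. Furthermore, the next possible dimension of the domain is $4m$, and in that dimension every egg (pseudo-ovoid) is the zero set of such a function.
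\end{abstract}

\section{Introduction}
An $(N,K)$ codebook $\mathcal C$ consists of $N$ unit vectors of $\mathbb C^K$. Its quality is measured by $I_{\max}(\mathcal C)$, the largest modulus of an inner product of two different codewords. For $N\ge K$, Welch \cite{Welch} proved that
\[I_{\max}(\mathcal C)\ge \sqrt{\frac{N-K}{(N-1)K}},\]
and a family is asymptotically optimal when the ratio of the two sides tends to $1$.

Vectorial dual-bent functions, introduced in \cite{CMP}, were used to construct such families by Heng, Wang and Li \cite{HWL} and by Wei, Wang, Fu and Yin \cite{WWFY}. The latter paper works with a class $\mathscr F$ of functions from an $n$-dimensional $\F_p$-space to $\F_q$, where $q=p^m$ is odd and $n\ge 2m$ is even. A member of $\mathscr F$ has a sign $\varepsilon=\pm1$ and an exponent $d$ with $\gcd(d-1,q-1)=1$. The four families in \cite[Theorems 2 and 3]{WWFY} require
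\[n=2m\quad\text{and}\quad\varepsilon=-1,\]
and so does one of the two families in \cite[Theorem 5]{WWFY}. It is therefore natural to ask which functions satisfy this requirement, and how many different codebooks these theorems produce.

The same parameters occur as an exceptional case in the study of association schemes \cite[Theorem 1]{WFWY}, \cite[Theorem 4.2]{Pelen}. They are also extremal for the value distribution of a bent function, since the function has only one zero \cite[Corollary 2.7]{KP}. The examples listed in \cite{HWL} with these parameters are quadratic forms over $\F_q$. For $\varepsilon=1$, on the other hand, every exponent occurs with $n=2m$, and every spread gives a function with $d=0$; see \cite{CMP,WF}. The classification results known to us concern bent partitions, which correspond to $d=0$. For $q>4$, these come from spreads when $n=2m$ \cite{WWFLL}, and more generally when $n\le 3m$ \cite[Theorem 1.1]{Wu}. We know of no classification for any other exponent.

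In this paper, we answer the question for all $p$, $m$ and $d$: the function must be the norm from $\F_{q^2}$ to $\F_q$. We assume no bound on the degree, no homogeneity over $\F_q$, and no $\F_q$-structure on the domain. We also observe that $\varepsilon=-1$ is impossible for $2m<n<4m$, and show that a classification for $n=4m$ would have to include the classification of eggs. The results are collected in Table I.

The paper proceeds as follows. Section II fixes the notation and recalls the facts that we use. Section III contains three lemmas on vectorial dual-bent functions. Section IV gives the classification for $n<4m$ and its consequence for codebooks. Section V gives the construction for $n=4m$. Section VI concludes with two open problems.

\begin{table}[h]
\centering
\caption{The members of $\mathscr F$ determined or constructed in this paper}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|c|}\hline
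Dimension & $\varepsilon$ & Exponent & Functions & Reference\\\hline
$n=2m$ & $-1$ & arbitrary & only $z^{q+1}$ & Theorem \ref{Th1}\\\hline
$n=2m$ & $1$ & $d=2$ & only $xy$ & Theorem \ref{Th1}\\\hline
$2m<n<4m$ & $-1$ & arbitrary & none & Theorem \ref{Th2}\\\hline
$n=4m$ & $-1$ & $d=2$ & at least one for every egg & Theorem \ref{Th4}\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}
In this section, we collect definitions and known results.

\subsection{Notations}
Let $p$ be a prime, possibly $2$, and let $m,n$ be positive integers with $n$ even and $n\ge2m$.
\begin{itemize}
\item $q=p^m$, $R=p^{n/2}$ and $r=R/q$.
\item $V=V_n^{(p)}$ is an $n$-dimensional $\F_p$-space with a nondegenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$. On a finite field we use the trace form, and on a product the sum of the forms.
\item $\Tr$ is the trace from $\F_q$ to $\F_p$, $\zeta_p=e^{2\pi\sqrt{-1}/p}$, and $\lambda(t)=\zeta_p^{\Tr(t)}$.
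\item $\chi_a(x)=\zeta_p^{\langle a,x\rangle}$ and $\chi_a(D)=\sum_{x\in D}\chi_a(x)$ for $a\in V$ and $D\subseteq V$.
\item $\delta_D$ is the indicator function of a set $D$, and $\delta_0=\delta_{\{0\}}$.
\item For $F:V\to\F_q$, we put $D_{F,t}=F^{-1}(t)$ and $F_\alpha=\Tr(\alpha F)$. The functions $F_\alpha$ with $\alpha\ne0$ are the components of $F$. We call $F$ even if $F(-x)=F(x)$.
\end{itemize}

\subsection{Ovals, eggs and Kloosterman sums}
An \emph{oval} of the projective plane $\mathrm{PG}(2,q)$ is a set of $q+1$ points with no three collinear. A line meeting it in exactly one point is a \emph{tangent}.

\begin{lemma}[\cite{Segre}, {\cite[Chapter 8]{Hirschfeld}}]\label{Le1}
If $q$ is odd, then every oval is a nonsingular conic. If $q$ is even, then the tangents of an oval are precisely the lines through one point, called its nucleus.
\end{lemma}

An \emph{egg} in $V_{4m}^{(p)}$ is a set $\mathcal E$ of $q^2+1$ subspaces of dimension $m$ with two properties \cite{PT,LP}. Any three members span a subspace of dimension $3m$, and each $E\in\mathcal E$ lies in a $3m$-dimensional subspace $T_E$ which meets every other member in $\{0\}$. The classical egg consists of the one-dimensional $\F_q$-subspaces on which an elliptic quadratic form on $\F_q^4$ vanishes.

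For $c\in\F_q$, let $\mathrm{Kl}(c)=\sum_{\alpha\in\F_q^*}\lambda(\alpha+c/\alpha)$.

\begin{lemma}[\cite{HZ}]\label{Le2}
If $p=2$ and $m\ge3$, then $1+\mathrm{Kl}(c)\equiv4\Tr(c)\pmod 8$ for all $c\in\F_q$.
\end{lemma}

\subsection{Vectorial dual-bent functions}
For $F:V\to\F_q$, $\alpha\in\F_q$ and $a\in V$, write
\[W_\alpha(a)=\sum_{x\in V}\lambda(\alpha F(x))\chi_{-a}(x).\]
The component $F_\alpha$ is \emph{bent} if $|W_\alpha(a)|=R$ for all $a$. For odd $p$, it is \emph{weakly regular} with sign $\varepsilon=\pm1$ and \emph{dual} $(F_\alpha)^*$ if $W_\alpha(a)=\varepsilon R\zeta_p^{(F_\alpha)^*(a)}$ for all $a$, and \emph{regular} if moreover $\varepsilon=1$. A function with bent components is \emph{vectorial dual-bent} if their duals are the components of another such function $F^*$.

Let $\gcd(d-1,q-1)=1$ and $\varepsilon=\pm1$. We call $(F,F^*)$ a \emph{$(d,\varepsilon)$-pair} if $F,F^*:V\to\F_q$ are even, $F(0)=F^*(0)=0$, and
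\begin{equation}\label{pair}
W_\alpha(a)=\varepsilon R\,\lambda\big(\alpha^{1-d}F^*(a)\big)\qquad(\alpha\in\F_q^*,\ a\in V).
\end{equation}
For odd $p$, the class $\mathscr F$ of \cite{WWFY} consists exactly of the first members of such pairs. (The conditions on $F^*$ are automatic there, by \cite[Lemma 5]{WWFY}.) For $p=2$, the sign $\varepsilon=-1$ means that the duals of the components of $F$ are the complements of the components of $F^*$. A linear change of variable in $F$, or a change of the bilinear form, only causes a linear change of variable in $F^*$.

The next lemma is standard; for (i), compare \cite{WF}.

\begin{lemma}\label{Le3}
Let $(F,F^*)$ be a $(d,\varepsilon)$-pair.
\begin{itemize}
\item[(i)] $|D_{F,t}|=r(R-\varepsilon)+\varepsilon R\delta_0(t)$ for $t\in\F_q$, and $\sum_{a\in V}\lambda(\beta F^*(a))=\varepsilon R$ for $\beta\in\F_q^*$.
\item[(ii)] If $d=2$, then $(F^*,F)$ is a $(2,\varepsilon)$-pair.
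\item[(iii)] If $d-1\equiv p^i\pmod{q-1}$ with $0\le i<m$, then $(F,(F^*)^{p^{m-i}})$ is a $(2,\varepsilon)$-pair.
\end{itemize}
\end{lemma}
\begin{proof}
We have $q|D_{F,t}|=\sum_\alpha\lambda(-\alpha t)W_\alpha(0)=R^2+\varepsilon R(q\delta_0(t)-1)$. Fourier inversion of \eqref{pair} gives
\[\sum_{a\in V}\lambda\big(\alpha^{1-d}F^*(a)\big)\chi_{-x}(a)=\varepsilon R\,\lambda(\alpha F(-x))=\varepsilon R\,\lambda(\alpha F(x)).\]
This proves (ii), and $x=0$ gives the rest of (i). Part (iii) follows from $\Tr(\alpha^{-p^i}b)=\Tr(\alpha^{-1}b^{p^{m-i}})$.
\end{proof}

\section{Some results on vectorial dual-bent functions}
In this section, we prove the three lemmas on which the classification rests. The first expresses a count of triangles in $V$ through the following subset of $\mathrm{PG}(2,q)$:
\begin{align*}
\mathcal O_d={}&\{(\alpha_1:\alpha_2:\alpha_3):\alpha_1\alpha_2\alpha_3\ne0,\ \alpha_1^{1-d}+\alpha_2^{1-d}+\alpha_3^{1-d}=0\}\\
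&\cup\{(1:0:0),(0:1:0),(0:0:1)\}.
\end{align*}
The map $\alpha\mapsto\alpha^{1-d}$ is an automorphism of $\F_q^*$, and the line $X_1+X_2+X_3=0$ has $q-2$ points with no zero coordinate. Hence $|\mathcal O_d|=q+1$. For $\mathbf t=(t_1,t_2,t_3)\in\F_q^3$, let $\nu(\mathbf t)$ be the number of points of $\mathcal O_d$ satisfying $t_1X_1+t_2X_2+t_3X_3=0$.

\begin{lemma}\label{Le4}
Let $(F,F^*)$ be a $(d,\varepsilon)$-pair. Let $T(\mathbf t)$ be the number of $(x_1,x_2,x_3)\in V^3$ with $x_1+x_2+x_3=0$ and $F(x_i)=t_i$ for $i=1,2,3$. Then
\[T(\mathbf t)=R^2\delta_0(\mathbf t)+r^2(R-\varepsilon)\big(r+\varepsilon(\nu(\mathbf t)-1)\big).\]
\end{lemma}
\begin{proof}
For $\boldsymbol\alpha\in\F_q^3$, put
\[S(\boldsymbol\alpha)=\sum_{x_1+x_2+x_3=0}\lambda\Big(\sum_{i=1}^3\alpha_iF(x_i)\Big)=R^{-2}\sum_{a\in V}W_{\alpha_1}(a)W_{\alpha_2}(a)W_{\alpha_3}(a).\]
We evaluate this sum in two cases.
\begin{itemize}
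\item Suppose that exactly $j\le2$ coordinates of $\boldsymbol\alpha$ are nonzero. Since $W_0=R^2\delta_0$, only $a=0$ contributes, and $S(\boldsymbol\alpha)=\varepsilon^jR^{4-j}$.
\item Suppose that all coordinates are nonzero, and let $\beta=\sum_i\alpha_i^{1-d}$. By \eqref{pair}, $S(\boldsymbol\alpha)=\varepsilon R\sum_a\lambda(\beta F^*(a))$. By Lemma \ref{Le3}, this is $\varepsilon R^3$ if $\beta=0$ and $R^2$ otherwise.
\end{itemize}
Thus $S(\mathbf 0)=R^4$, $S(\boldsymbol\alpha)=\varepsilon R^3$ if $\boldsymbol\alpha$ represents a point of $\mathcal O_d$, and $S(\boldsymbol\alpha)=R^2$ in all other cases. The sum of $\lambda(-\boldsymbol\alpha\cdot\mathbf t)$ over the $q-1$ representatives of a point is $q-1$ if $\boldsymbol\alpha\cdot\mathbf t=0$, and $-1$ otherwise. Therefore,
\begin{align*}
q^3T(\mathbf t)&=\sum_{\boldsymbol\alpha}S(\boldsymbol\alpha)\lambda(-\boldsymbol\alpha\cdot\mathbf t)\\
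&=q^3R^2\delta_0(\mathbf t)+(R^4-R^2)+(\varepsilon R^3-R^2)(q\nu(\mathbf t)-q-1)\\
&=q^3R^2\delta_0(\mathbf t)+R^2(R-\varepsilon)\big(R+\varepsilon q(\nu(\mathbf t)-1)\big).
\end{align*}
Dividing by $q^3$ gives the result.
\end{proof}

When $n=2m$ and $d=2$, the character values of the level sets are Kloosterman sums up to sign. It is well known that $\Tr(c)$ can be read off from a congruence for $\mathrm{Kl}(c)$; see \cite{HZ,GMM}. We use this to bound the degree.

\begin{lemma}\label{Le5}
Let $n=2m$ and let $(F,F^*)$ be a $(2,\varepsilon)$-pair. Then all components of $F$ and $F^*$ are polynomials of degree at most $2$ over $\F_p$.
\end{lemma}
\begin{proof}
By Lemma \ref{Le3}(ii), it suffices to treat $F^*$. Fix $t\in\F_q^*$, so that $|D_{F,t}|=q-\varepsilon$. For $a\ne0$ and $b=F^*(a)$, we have
\begin{equation}\label{kloo}
\chi_{-a}(D_{F,t})=\frac1q\sum_{\alpha\in\F_q}\lambda(-\alpha t)W_\alpha(a)=\varepsilon\sum_{\alpha\in\F_q^*}\lambda(b/\alpha-t\alpha).
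\end{equation}
We distinguish four cases.
\begin{itemize}
\item \emph{$p$ is odd and $q>3$.} For $c\in\F_p$, let
\[u_c=|\{x\in D_{F,t}:-\langle a,x\rangle=c\}|,\qquad v_c=|\{\alpha\in\F_q^*:\Tr(b/\alpha-t\alpha)=c\}|.\]
By \eqref{kloo}, $\sum_c(u_c-\varepsilon v_c)\zeta_p^c=0$, so the integer $\kappa=u_c-\varepsilon v_c$ does not depend on $c$. Summing over $c$ gives $\kappa=(1-\varepsilon)q/p$. If $p>3$, then $\sum_cc^2=0$ in $\F_p$. If $p=3$, then $m\ge2$ and $3\mid\kappa$. In both cases $\sum_cc^2(u_c-\varepsilon v_c)=0$ in $\F_p$, that is,
\[\sum_{x\in D_{F,t}}\langle a,x\rangle^2=\varepsilon\sum_{\alpha\in\F_q^*}\Big(\sum_{i=0}^{m-1}b^{p^i}\alpha^{-p^i}-\sum_{j=0}^{m-1}t^{p^j}\alpha^{p^j}\Big)^2.\]
The sum $\sum_{\alpha\ne0}\alpha^k$ is $-1$ if $(q-1)\mid k$, and $0$ otherwise. Since $0<p^i+p^j\le2q/p<q-1$, only the cross terms with $i=j$ survive. Hence
\[\sum_{x\in D_{F,t}}\langle a,x\rangle^2=2\varepsilon\Tr(tF^*(a)).\]
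This also holds for $a=0$, and the left side is a quadratic form in $a$.

\item \emph{$q=3$.} An even function on $\F_3^2$ vanishing at $0$ is a linear combination of $a_1^2$, $a_1a_2$, $a_2^2$ and $a_1^2a_2^2$. The coefficient of $a_1^2a_2^2$ is the sum of all values of the function. For $F^*$ this sum is $0$, since $|D_{F^*,1}|=|D_{F^*,2}|$ by Lemma \ref{Le3}.

\item \emph{$p=2$ and $m\ge3$.} Let $w$ be the number of $x\in D_{F,t}$ with $\langle a,x\rangle=1$. By \eqref{kloo}, $2w=q-\varepsilon(1+\mathrm{Kl}(tb))$, so $w\equiv2\Tr(tb)\pmod4$ by Lemma \ref{Le2}. Thus, in $\F_2$,
\[\Tr(tF^*(a))=\binom w2=\sum_{\{x,y\}}\langle a,x\rangle\langle a,y\rangle,\]
where the sum is over the two-element subsets of $D_{F,t}$. This also holds for $a=0$.

\item \emph{$p=2$ and $m\le2$.} Every Boolean bent function in two or four variables is quadratic \cite{Rothaus}.\qedhere
\end{itemize}
\end{proof}

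The third lemma produces the $\F_q$-structure. Its key step is the identity behind Hua's theorem on additive maps that preserve inverses \cite{Hua}.

\begin{lemma}\label{Le6}
Let $(F,F^*)$ be a $(2,\varepsilon)$-pair such that all components of $F$ and $F^*$ have degree at most $2$. Then $V$ can be made into an $\F_q$-space, with the same addition, on which $F$ is a nondegenerate quadratic form.
\end{lemma}
\begin{proof}
The map $B(x,y)=F(x+y)-F(x)-F(y)$ is symmetric and biadditive. Since $F$ is even,
\[F(y-x)=F(y)+F(x)-B(x,y),\qquad B(x,x)=2F(x).\]
Define self-adjoint maps $A_\alpha:V\to V$ by $\langle A_\alpha x,y\rangle=\Tr(\alpha B(x,y))$, and define $A^*_\alpha$ from $F^*$ in the same way. Both depend additively on $\alpha\in\F_q$. For $\alpha\ne0$, the map $A_\alpha$ is invertible, because the derivative of a bent function in a nonzero direction is not constant. Moreover,
\[W_\alpha(A_\alpha x)=\sum_{y\in V}\lambda\big(\alpha F(y-x)-\alpha F(x)\big)=\varepsilon R\,\lambda(-\alpha F(x)).\]
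Comparing this with \eqref{pair}, we get
\begin{equation}\label{legendre}
\Tr\big(\alpha^{-1}F^*(A_\alpha x)\big)=-\Tr(\alpha F(x)).
\end{equation}
Polarizing \eqref{legendre} gives $\langle A^*_{1/\alpha}A_\alpha x,A_\alpha y\rangle=-\langle x,A_\alpha y\rangle$. Hence $A_\alpha^{-1}=-A^*_{1/\alpha}$, which depends additively on $1/\alpha$.

Let $\alpha$, $\beta$ and $\alpha+\beta$ be nonzero. From $\frac1{\alpha+\alpha^2/\beta}=\frac1\alpha-\frac1{\alpha+\beta}$, we obtain
\[(A_\alpha+A_{\alpha^2/\beta})^{-1}=A_\alpha^{-1}-(A_\alpha+A_\beta)^{-1}=A_\alpha^{-1}A_\beta(A_\alpha+A_\beta)^{-1}.\]
Taking inverses yields $A_{\alpha^2/\beta}=A_\alpha A_\beta^{-1}A_\alpha$, which clearly holds for $\beta=-\alpha$ as well. Put $M_\alpha=A_1^{-1}A_\alpha$. Then $M_1$ is the identity and
\[M_{\alpha^2/\beta}=M_\alpha M_\beta^{-1}M_\alpha\qquad(\alpha,\beta\in\F_q^*).\]
Let $\gamma$ be a primitive element of $\F_q$. Taking $\alpha=\gamma^j$ and $\beta=\gamma^{j-1}$, we find by induction that $M_{\gamma^j}=M_\gamma^j$ for all $j\ge0$. Thus $\alpha\mapsto M_\alpha$ is a ring homomorphism, and $cx:=M_cx$ makes $V$ an $\F_q$-space.

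Since $A_\alpha M_c=A_{\alpha c}$, we have $\Tr(\alpha B(cx,y))=\Tr(\alpha cB(x,y))$ for all $\alpha$. So $B$ is $\F_q$-bilinear, and it is nondegenerate because $A_1$ is invertible. It remains to show that $F(\beta x)=\beta^2F(x)$ for $\beta\in\F_q$. For odd $p$ this follows from $F(x)=B(x,x)/2$, and for $q=2$ it is trivial.

Let $p=2$ and $m\ge2$, and fix $x$. As $B(x,x)=0$, the map $\beta\mapsto F(\beta x)$ is additive, say $F(\beta x)=\sum_{l=0}^{m-1}c_l\beta^{2^l}$. Applying \eqref{legendre} to the vector $\beta x$ with $\alpha=1/\beta$ gives
\[\Tr\big(\beta F^*(A_1x)\big)=\sum_{l=0}^{m-1}\Tr\big(c_l\beta^{2^l-1}\big)\qquad(\beta\in\F_q^*).\]
The exponents $2^h(2^l-1)$ with $0\le h<m$ and $1\le l<m$ are distinct and nonzero modulo $q-1$, as their binary expansions show. Hence $c_l=0$ for $l\ge2$, and $\Tr(c_0)=0$. Replacing $x$ by $cx$ replaces $c_0$ by $cc_0$, so $\Tr(cc_0)=0$ for all $c$, and $c_0=0$. Therefore $F(\beta x)=c_1\beta^2=\beta^2F(x)$.
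\end{proof}

\section{Classification of the functions with $\varepsilon=-1$ and $n<4m$}
In this section, we determine all functions with $\varepsilon=-1$ and $n<4m$, and then identify the resulting codebooks.

\subsection{The case $n=2m$}
Completing the square in $\alpha z^{q+1}-wz-w^qz^q$ gives
\begin{equation}\label{norm}
\sum_{z\in\F_{q^2}}\lambda(\alpha z^{q+1})\chi_{-w}(z)=-q\,\lambda(-w^{q+1}/\alpha)\qquad(\alpha\in\F_q^*,\ w\in\F_{q^2}).
\end{equation}
So $(z^{q+1},-w^{q+1})$ is a $(2,-1)$-pair. Our main result is that there are no other examples.

\begin{theorem}\label{Th1}
Let $p$ be any prime, let $n=2m$, and let $(F,F^*)$ be a $(d,\varepsilon)$-pair.
\begin{itemize}
\item[(i)] If $\varepsilon=-1$, then $d-1$ is congruent to a power of $p$ modulo $q-1$, and there is an $\F_p$-linear bijection $L:V\to\F_{q^2}$ such that
\[F(x)=L(x)^{q+1}\qquad(x\in V).\]
\item[(ii)] If $\varepsilon=1$ and $d-1$ is congruent to a power of $p$ modulo $q-1$, then $F(x)=L_1(x)L_2(x)$ for some $\F_p$-linear bijection $(L_1,L_2):V\to\F_q^2$.
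\end{itemize}
\end{theorem}
\begin{proof}
We first prove the assertion on $d$ in (i). For $q\le4$, every unit modulo $q-1$ is a power of $p$, so assume that $q\ge5$. Since $r=1$ and $\varepsilon=-1$, Lemma \ref{Le4} gives
\[0\le T(\mathbf t)=(q+1)(2-\nu(\mathbf t))\qquad(\mathbf t\ne\mathbf 0).\]
Thus no line contains three points of $\mathcal O_d$, and $\mathcal O_d$ is an oval. Choose $j$ with $1\le j\le q-2$ and $j(d-1)\equiv1\pmod{q-1}$. The points of $\mathcal O_d$ with no zero coordinate are
\begin{equation}\label{points}
(\beta_1^{-j}:\beta_2^{-j}:\beta_3^{-j}),\qquad\beta_1,\beta_2,\beta_3\in\F_q^*,\quad\beta_1+\beta_2+\beta_3=0.
\end{equation}
It suffices to show that $j$ is a power of $p$. We consider two cases.
\begin{itemize}
\item \emph{$p$ is odd.} By Lemma \ref{Le1}, $\mathcal O_d$ is a conic. It contains the three coordinate points, so its equation is $c_1X_2X_3+c_2X_1X_3+c_3X_1X_2=0$ with $(c_1,c_2,c_3)\ne\mathbf 0$. Hence
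\[c_1\beta_1^j+c_2\beta_2^j+c_3\beta_3^j=0\]
for all triples in \eqref{points}. Since $q\ge5$, there is such a triple with $\beta_1\ne\beta_2$. Exchanging $\beta_1$ and $\beta_2$ gives $(c_1-c_2)(\beta_1^j-\beta_2^j)=0$, so $c_1=c_2$. Likewise $c_2=c_3$. As $j$ is odd, we obtain $\beta_1^j+\beta_2^j=(\beta_1+\beta_2)^j$ whenever $\beta_1$, $\beta_2$ and $\beta_1+\beta_2$ are nonzero, and the equality is trivial otherwise. So $\beta\mapsto\beta^j$ is a field automorphism, and $j$ is a power of $p$.

\item \emph{$p=2$.} Here $m\ge3$. Each of the lines $X_1=X_2$ and $X_1=X_3$ meets $\mathcal O_d$ only in a coordinate point, so the nucleus is $(1:1:1)$. By Lemma \ref{Le1}, $\nu(\mathbf t)$ is odd exactly when $t_1+t_2+t_3=0$. Therefore,
\[\sum_{(s_1:s_2:s_3)\in\mathcal O_d}(s_1t_1+s_2t_2+s_3t_3)^{q-1}=(t_1+t_2+t_3)^{q-1}\]
for all $\mathbf t\in\F_q^3$, since the left side is $q+1-\nu(\mathbf t)$ modulo $2$. Both sides have degree less than $q$ in each variable, so they are equal as polynomials.

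Let $0<i<m$, and choose $j_i$ with $1\le j_i\le q-2$ and $j_i\equiv2^ij\pmod{q-1}$. We compare the coefficients of $t_1t_2^{2^i}t_3^{q-2-2^i}$. The multinomial coefficient is odd. All three exponents are positive, so the coordinate points contribute nothing. Taking $(\beta_1,\beta_2,\beta_3)=(x,1+x,1)$ in \eqref{points}, we get in $\F_q$ that
\[1=\sum_{x\ne0,1}x^{-j}(1+x)^{-j_i}=\sum_{x\ne0}x^{-j}(1+x)^{q-1-j_i}=\binom{q-1-j_i}{j}.\]
By Lucas' theorem, $j$ and $j_i$ have no binary digit $1$ in a common position. Thus the $m$-digit expansion of $j$ is disjoint from each of its nontrivial cyclic shifts, and $j$ is a power of $2$.
\end{itemize}
Now, in both (i) and (ii), Lemma \ref{Le3}(iii) allows us to assume that $d=2$ without changing $F$. By Lemmas \ref{Le5} and \ref{Le6}, $F$ is a nondegenerate quadratic form on a two-dimensional $\F_q$-space. Such a form is isometric either to $xy$, which has $2q-1$ zeros, or to the norm of $\F_{q^2}$, which has one zero \cite[Chapter 6]{LN}. Since $|D_{F,0}|=q+\varepsilon(q-1)$ by Lemma \ref{Le3}, both assertions follow.
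\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] The restriction on $d$ is caused by the sign alone. If $e>0$ and $e(d-1)\equiv1\pmod{q-1}$, then $xy^e$ on $\F_q^2$ has exponent $d$ and sign $1$; see \cite{HWL}.
\item[(ii)] The condition on the duals cannot be dropped. Let $p=3$, $m\ge4$ and $3\nmid m$, and let $\omega\in\F_q$ be a nonsquare. The Coulter--Matthews function $y^{14}$ has weakly regular bent components \cite{HHKWX}, and so does $x^2-\omega y^{14}$. Since $\gcd(14,q-1)=2$, the latter has the same value distribution as $x^2-\omega y^2$, so all its components have sign $-1$. Its algebraic degree is $4$, so it is not equivalent to the norm.
\item[(iii)] Ovals also occur in the theory of Niho bent functions \cite{CM}, where the oval encodes the function. Here it encodes only the exponent, and Lemmas \ref{Le5} and \ref{Le6} are needed to recover the function.
\end{itemize}
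\end{remark}

\subsection{The case $2m<n<4m$}
For $\varepsilon=-1$, the set $D_{F,0}\setminus\{0\}$ is a partial difference set of negative Latin square type; compare \cite{WF}. The next theorem amounts to the classical nonnegativity condition on the parameters of such a set \cite{Mesner}. We derive it from Lemma \ref{Le4}.

\begin{theorem}\label{Th2}
If a $(d,-1)$-pair exists, then $n=2m$ or $n\ge4m$.
\end{theorem}
\begin{proof}
By Lemmas \ref{Le3} and \ref{Le4} and $\nu(\mathbf 0)=q+1$, we have
\[|D_{F,0}|-1=(R+1)(r-1),\qquad T(\mathbf 0)=R^2+(R+1)(r^3-rR).\]
Hence the number of triples of nonzero elements of $D_{F,0}$ with sum $0$ is
\[T(\mathbf 0)-1-3(|D_{F,0}|-1)=(R+1)(r-1)(r^2+r-2-rq).\]
This is negative if $1<r<q$. So $r=1$ or $r\ge q$.
\end{proof}

\subsection{The resulting codebooks}
Let $p$ be odd. For a subset $D$ of an $\F_p$-space $U$, put
\[\mathcal C_D=\{|D|^{-1/2}(\chi_a(x))_{x\in D}:a\in U\}.\]
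For $x\in\F_{q^k}$, let $s_k(x)=1$ if $x$ is a nonzero square of $\F_{q^k}$, and $s_k(x)=-1$ otherwise. The four families of \cite[Theorems 2 and 3]{WWFY} are the codebooks $\mathcal C_D$ with
\begin{equation}\label{sets}
\begin{aligned}
D&=\{(x,y)\in V\times\F_q:s_1(F(x))s_1(y)=c\}\quad\text{or}\\
D&=\{(x,y)\in V\times V:s_1(F(x))s_1(H(y))=c\},
\end{aligned}
\end{equation}
where $c=\pm1$, and $F,H\in\mathscr F$ have $n=2m$ and $\varepsilon=-1$. For the same $F$, the codebook of \cite[Theorem 5]{WWFY} consists of the standard basis of $\mathbb C^{q^2-1}$ and the vectors $(q^2-1)^{-1/2}(\lambda(aF(x))\chi_b(x))_{x\in V\setminus D_{F,0}}$ with $a\in\F_q$ and $b\in V$.

\begin{theorem}\label{Th3}
Up to the order of the coordinates, these five codebooks do not depend on $F$ and $H$. The first four are defined by the sets
\[\{(z,y)\in\F_{q^2}\times\F_q:s_2(z)s_1(y)=c\},\qquad\{(z,z')\in\F_{q^2}\times\F_{q^2}:s_2(z)s_2(z')=c\},\]
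and the fifth is obtained with $F(z)=z^{q+1}$.
\end{theorem}
\begin{proof}
By Theorem \ref{Th1}, $F=L^{q+1}$ and $H=(L')^{q+1}$ for $\F_p$-linear bijections $L,L':V\to\F_{q^2}$. The substitutions $z=L(x)$ and $z'=L'(y)$ rename the coordinates and induce bijections between the additive characters. Finally, $s_1(z^{q+1})=s_2(z)$, because $(z^{q+1})^{(q-1)/2}=z^{(q^2-1)/2}$. So the sets in \eqref{sets} become the stated ones.
\end{proof}

\begin{remark}
Theorems 1, 7 and 8 of \cite{WWFY} use $d=0$ and allow $\varepsilon=-1$ when $p=3$. For odd $q$, the number $-1$ is a power of $p$ modulo $q-1$ only if $q=3$. By Theorems \ref{Th1} and \ref{Th2}, this choice of sign can therefore occur only if $(n,m)=(2,1)$ or $n\ge4m$. For $n\le3m$, this also follows from the results on bent partitions in \cite{WWFLL,Wu}.
\end{remark}

\section{A construction of functions with $\varepsilon=-1$ and $n=4m$}
In this section, we show that the next dimension behaves quite differently. We need a known property of eggs \cite[Section 8.7]{PT}, and include its short proof.

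\begin{lemma}\label{Le7}
Let $\mathcal E$ be an egg in $V=V_{4m}^{(p)}$, and put $D=\bigcup_{E\in\mathcal E}E$ and $D^*=\bigcup_{E\in\mathcal E}T_E^\perp$. Then $\chi_a(D)=q-q^2\delta_{D^*}(a)$ for all $a\ne0$.
\end{lemma}
\begin{proof}
Let $h(a)$ be the number of members of $\mathcal E$ orthogonal to $a$. Then $\chi_a(D)=qh(a)-q^2$, and double counting gives
\[\sum_{a\ne0}h(a)=(q^2+1)(q^3-1),\qquad\sum_{a\ne0}h(a)(h(a)-1)=(q^2+1)q^2(q^2-1).\]
Since $T_E+E'=V$ for $E'\ne E$, the set $D^*$ has $(q^2+1)(q-1)$ nonzero elements, and $h=1$ on them. On the $(q^2+1)(q^2-q)$ vectors outside $D^*$, the mean of $h$ is therefore $q+1$, and the mean of $h(h-1)$ is $q(q+1)$. So $h$ has variance $0$ on these vectors and equals $q+1$.
\end{proof}

Fix $E_0\in\mathcal E$, and choose coordinates $(x,z,y)\in\F_q\times\F_{q^2}\times\F_q$ on $V$ such that $E_0=\{(x,0,0)\}$ and $T_{E_0}=\{(x,z,0)\}$. The $q^2(q-1)$ elements of $D\setminus E_0$ all have $y\ne0$. No two of them differ by an element of $E_0$, since any three members of $\mathcal E$ are independent. Hence there is a function $\theta:\F_{q^2}\times\F_q^*\to\F_q$ with
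\[D\setminus E_0=\{(\theta(z,y),z,y):z\in\F_{q^2},\ y\in\F_q^*\}.\]

\begin{theorem}\label{Th4}
With this notation, the function
\[F(x,z,y)=\begin{cases}y\,(x-\theta(z,y)),&\text{if }y\ne0,\\ z^{q+1},&\text{if }y=0,\end{cases}\]
is the first member of a $(2,-1)$-pair, and $D_{F,0}=\bigcup_{E\in\mathcal E}E$. In particular, $F\in\mathscr F$ when $p$ is odd. If the functions obtained from two eggs differ by linear bijections of the domain and the range, then some linear bijection maps one egg to the other.
\end{theorem}
\begin{proof}
Clearly $D_{F,0}=D$. Since $D=-D$, we have $\theta(-z,-y)=-\theta(z,y)$, so $F$ is even. Write $a=(u,w,v)$, and for $u,y\in\F_q^*$ put
\[G(u,w,y)=\sum_{z\in\F_{q^2}}\lambda(-u\theta(z,y))\chi_{-w}(z).\]
For $u\ne0$ we have $\chi_{-a}(E_0)=0$, so Lemma \ref{Le7} gives
\begin{equation}\label{eggsum}
\sum_{y\in\F_q^*}G(u,w,y)\lambda(-vy)=q-q^2\delta_{D^*}(u,w,v).
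\end{equation}
Summing \eqref{eggsum} over $v$ shows that there is exactly one $v=\theta^*(u,w)$ with $(u,w,v)\in D^*$. Fourier inversion of \eqref{eggsum} in $v$ then gives
\[G(u,w,y)=-q\,\lambda(y\,\theta^*(u,w)).\]
We now compute $W_\alpha(u,w,v)$ for $\alpha\ne0$ by summing over $x$ first.
\begin{itemize}
\item If $u\ne0$, then only $y=u/\alpha$ contributes, and
\[W_\alpha(u,w,v)=q\,\lambda(-vy)G(u,w,y)=-q^2\lambda\big(\alpha^{-1}u(\theta^*(u,w)-v)\big).\]
\item If $u=0$, then only $y=0$ contributes, and $W_\alpha(0,w,v)=-q^2\lambda(-\alpha^{-1}w^{q+1})$ by \eqref{norm}.
\end{itemize}
Thus \eqref{pair} holds with $d=2$ and $\varepsilon=-1$, where $F^*(u,w,v)=u(\theta^*(u,w)-v)$ for $u\ne0$ and $F^*(0,w,v)=-w^{q+1}$. This function vanishes at $0$, and it is even because $D^*=-D^*$.

Finally, since any three members of $\mathcal E$ are independent, two nonzero elements of $D$ lie in the same member if and only if their sum lies in $D$. So the zero set of $F$ determines the egg, and the last assertion follows.
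\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Let $p$ be odd, $m\ge2$, and let $\omega\in\F_q$ be a nonsquare. Write $z=(z_1,z_2)$ in a basis of $\F_{q^2}$ over $\F_q$. Then $E_0$ and the subspaces
\[\{(a^2t-\omega b^2t^p,\,at,\,bt^p,\,t):t\in\F_q\},\qquad a,b\in\F_q,\]
form a Kantor--Knuth egg, which is not classical; see \cite{LP}. The corresponding function is $xy-z_1^2+\omega y^{1-p}z_2^2$ for $y\ne0$.
\item[(ii)] The functions in Theorem \ref{Th4} are of generalized Maiorana--McFarland type. In \cite[Lemma 3.1]{Pelen}, vectorial dual-bent functions $xy+P^{(y)}(z)$ are obtained from vectorial dual-bent ingredients $P^{(y)}$ that do not depend on $y\in\F_q^*$. For $n=4m$ and $\varepsilon=-1$, ingredients from $\mathscr F$ are norms by Theorem \ref{Th1}, so the zero set comes from the classical egg. Theorem \ref{Th4} lets the ingredient vary with $y$ and reaches every egg.
\end{itemize}
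\end{remark}

\section{Conclusion}
In this paper, we proved that the norm is the only member of $\mathscr F$ with $\varepsilon=-1$ and $n<4m$, up to a linear change of variable, and that the same holds in characteristic two. As a result, five families of asymptotically optimal codebooks from \cite{WWFY} contain one codebook each for a given $q$. For $n=4m$, we obtained a function with $\varepsilon=-1$ from every egg. The following two problems are not settled here.
\begin{itemize}
\item Does Theorem \ref{Th1}(i) still identify $F$ with the norm, up to linear equivalence, if $\alpha^{1-d}$ in \eqref{pair} is replaced by an arbitrary permutation $\sigma(\alpha)$ of $\F_q^*$? Our proof uses the power map to view the solutions of $\sigma(\alpha_1)+\sigma(\alpha_2)+\sigma(\alpha_3)=0$ as points of $\mathrm{PG}(2,q)$.
\item Which exponents occur with $\varepsilon=-1$ when $n\ge4m$? In particular, does $d=0$ occur for $p=3$ and every $m$?
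\end{itemize}

\end{document}
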